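\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathcal N}
\newcommand{\ff}{\mathbf f}
\newcommand{\ii}{\mathrm i}
\newcommand{\la}[1]{\langle #1\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{False returns to an unstable periodic orbit in fractional-order systems with homoclinic chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delayed feedback control recognizes an orbit of period $T$ by the error $x(t)-x(t-T)$. For a $T$-periodic ordinary differential equation, one zero of this error proves periodicity. This article asks how many zeros are needed for a forced chain of $n$ equations of order $\alpha\in(0,1)$, considering bounded trajectories on the whole time axis. We assume that none of $\alpha,\dots,n\alpha$ is an integer, and that a hyperbolic periodic orbit has a transverse homoclinic orbit whose displacement has nonzero integral. Then the states of the resulting horseshoe at any $m$ instants fill an open subset of $\R^{nm}$, in which the samples of unstable periodic orbits are dense. Each point of this set is compatible with every itinerary in the distant future. If there are two such homoclinic orbits with integrals of opposite signs, chaotic trajectories coincide exactly with the periodic orbit at any prescribed finite set of instants, so no finite number of zeros suffices. The results apply to a weakly damped and forced Duffing system for all orders close to one. There, a single Caputo solution has a stroboscopic sequence that is dense in an open subset of the plane.
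\end{abstract}

\section{Introduction}

Fractional-order (FO) systems remember their past through a power-law kernel, and many of them behave chaotically. A common way to suppress this behavior is to stabilize an unstable periodic orbit (UPO). Pyragas proposed to do so, for integer-order systems, by feeding back the delayed error $e(t)=x(t)-x(t-T)$ \cite{pyragas}. Gjurchinovski et al.\ applied this method to FO systems \cite{gsu}. Rahimi et al.\ located UPOs of FO systems and stabilized them by linear feedback \cite{rahimi}. Yaghooti et al.\ proposed an adaptive delayed feedback for forced FO chains with unknown parameters \cite{source}. Their controller is given only the period, and its objective is to make $e$ vanish. Auerbach et al.\ used the same quantity to extract UPOs from sampled chaotic data \cite{auerbach}.

Memory is known to change the geometry behind these methods. Kaslik and Sivasundaram showed that Caputo initial value problems have no nonconstant periodic solutions, so a UPO must be understood as a limiting regime \cite{kaslik}. Cong and Tuan showed that two solutions of an FO system can meet \cite{cong}. Doan and Kloeden recovered a semiflow on a function space \cite{doan}. Zaslavsky et al.\ computed Poincar\'e sections of a forced FO Duffing oscillator \cite{zse}, and Edelman reported overlapping attractors and intersecting trajectories \cite{edelman}. Dipierro et al.\ constructed symbolic dynamics for variational equations with a symmetric nonlocal operator \cite{dpv}.

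These works leave two questions open. First, one zero of $e$ proves periodicity at integer order. Does some finite number of zeros prove it at fractional order? Second, the UPOs of a dissipative integer-order system lie in a thin set, and even for equations with a bounded delay, compact invariant sets have finite dimension \cite{mp}. How are the UPOs of an FO system distributed?

This article answers both questions for the chain systems of \cite{source}, under a nonresonance condition on the order and in the presence of a transverse homoclinic orbit of nonzero area (Definition~\ref{def:hom}). Every finite family of samples maps the associated horseshoe onto a set with interior. Thus the UPOs are dense in an open set of states, and finitely many exact measurements do not determine the future. With two homoclinic orbits of opposite areas, chaotic trajectories make exact false returns at any prescribed instants. The assumptions can be met for every nonresonant order and every $n\ge2$. They also hold for a weakly damped and forced Duffing system of any order close to one.

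The horseshoe is constructed by the shadowing method of Palmer \cite{palmer}. To reach prescribed samples, we place excursions farther and farther in the past, each group correcting the error left by the previous ones. This idea goes back to Kakeya's work on subsums of series. Its closest precedent is the theorem of Kova\v{c} and Tao that the vectors $(\sum_{k\in A}1/(k+j))_{0\le j<d}$ fill an open set \cite[Corollary 10]{kt}. It is also related to the blenders of Bonatti and D\'iaz \cite{bd}. Here the excursions interact nonlinearly, and their interactions can be much larger than the quantities being adjusted. The main work is to overcome this, and to prove that no combination of samples is insensitive to the distant past.

Section~\ref{sec:pre} collects definitions, and Section~\ref{sec:prob} formulates the problem. Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:app} verifies its assumptions for two families of systems, and Section~\ref{sec:con} concludes.

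\section{Preliminaries}\label{sec:pre}

Let $0<\alpha\le1$, and let $\ff(t,x)\in\R^n$ be of class $C^2$ and $T$-periodic in $t$. In terms of Mittag-Leffler functions, put $R_\alpha(t)=t^{\alpha-1}E_{\alpha,\alpha}(-t^\alpha)$ for $t>0$ and $R_\alpha(t)=0$ otherwise. The following facts are standard \cite{gkmr}. The kernel $R_\alpha$ is a probability density with Laplace transform $1/(1+s^\alpha)$, and $E_\alpha(-t^\alpha)=\int_t^\infty R_\alpha$. If $\alpha<1$, then $R_\alpha(t)=\int_0^\infty e^{-rt}\varrho(r)\,dr$ for $t>0$, with $\varrho>0$. The Caputo initial value problem for $D_t^\alpha x=\ff(t,x)$ is equivalent to
\begin{equation}\label{eq:caputo}
x(t)=E_\alpha(-t^\alpha)x(0)+\int_0^tR_\alpha(t-s)\big(x(s)+\ff(s,x(s))\big)\,ds .
\end{equation}

\begin{definition}
A \emph{trajectory} is a bounded continuous function $x:\R\to\R^n$ such that
\[
x=R_\alpha*\big(x+\ff(\cdot,x)\big).
\]
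\end{definition}

This is the same equation with lower terminal $-\infty$. If a solution of \eqref{eq:caputo} is bounded, its translates $x(\cdot+kT)$ are equicontinuous, and their locally uniform limits as $k\to\infty$ are trajectories. Periodic orbits are understood as periodic trajectories.

\begin{definition}
A trajectory $x$ is \emph{hyperbolic} if its variational equation
\[
\mathcal L_xy:=y-R_\alpha*\big((I+D_x\ff(\cdot,x))y\big)=0
\]
has no nonzero bounded solution.
\end{definition}

\begin{definition}\label{def:hom}
Let $p$ be a hyperbolic $T$-periodic trajectory. A \emph{transverse homoclinic orbit} is a hyperbolic trajectory $q\ne p$ with $q(t)-p(t)\to0$ as $t\to\pm\infty$. Its \emph{area} is
\[
\mu(q)=\int_\R\big(q_1(t)-p_1(t)\big)\,dt .
\]
\end{definition}

For $\alpha=1$ these are the usual notions of hyperbolicity and transversality. For the systems considered below, the area converges absolutely by Lemma~\ref{lem:decay}.

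\textit{Notation.} We write $\la k=1+|k|$ and $g(k)=\la k^{-1-\alpha}$ for $k\in\Z$. The sequence $g$ is summable, and $g*g\le Cg$.

\begin{lemma}\label{lem:newton}
Let $F$ be a $C^1$ map between Banach spaces, and let $F'$ have Lipschitz constant $K_1$. Suppose that $F'(v_0)$ has a right inverse $S$ with $\|S\|\le K_2$, and that $4K_1K_2^2\|F(v_0)\|\le1$. Then $F$ has a zero within distance $2K_2\|F(v_0)\|$ of $v_0$. If $F'(v_0)$ is invertible, it is the only zero within distance $1/(2K_1K_2)$.
\end{lemma}

\begin{proof}
The map $w\mapsto w-F(v_0+Sw)$ is a contraction of the ball $\|w\|\le2\|F(v_0)\|$. In the invertible case, $v\mapsto v-SF(v)$ has Lipschitz constant at most $1/2$ on the stated ball.
\end{proof}

\section{Problem Statement}\label{sec:prob}

Consider the plant of \cite{source} without input or disturbance,
\begin{equation}\label{eq:chain}
\begin{cases}
D_t^\alpha x_i=x_{i+1},& i=1,\dots,n-1,\\
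D_t^\alpha x_n=f(t,x),
\end{cases}
\end{equation}
where $f$ is of class $C^2$ and $T$-periodic in $t$. It includes both the known and the unknown terms of the plant. Thus $\ff=(x_2,\dots,x_n,f)^\top$.

\begin{assumption}\label{as:order}
$0<\alpha<1$, and none of $\alpha,2\alpha,\dots,n\alpha$ is an integer.
\end{assumption}

\begin{assumption}\label{as:hom}
There are a hyperbolic $T$-periodic trajectory $p$ and a set $\mathcal H$ of transverse homoclinic orbits to $p$ such that either
\begin{itemize}
\item[(A)] $\mathcal H=\{q\}$ and $\mu(q)\ne0$, or
\item[(B)] $\mathcal H=\{q^+,q^-\}$ and $\mu(q^-)<0<\mu(q^+)$.
\end{itemize}
\end{assumption}

An \emph{itinerary} is a sequence $\omega\in(\{p\}\cup\mathcal H)^\Z$. It has an \emph{excursion} at $k$ if $\omega_k\ne p$. Let $\Sigma_M$ be the set of itineraries whose excursions are at least $M$ apart. This is a transitive subshift of finite type with positive entropy and dense periodic points.

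The objective is to determine which samples $(x(t_1),\dots,x(t_m))$ occur along the trajectories that follow these itineraries. For $\alpha=1$ they lie on a manifold of dimension $n$, whatever the value of $m$.

\section{Horseshoe Analysis and Trajectory Design}\label{sec:main}

\begin{theorem}\label{thm:main}
Let system \eqref{eq:chain} satisfy Assumptions~\ref{as:order} and~\ref{as:hom}. There is $M_0$ such that the following holds for every $M\ge M_0$.
\begin{itemize}
\item[(i)] Each $\omega\in\Sigma_M$ determines a hyperbolic trajectory $x^\omega$ with
\[
\sup_t\Big|x^\omega(t)-p(t)-\sum_k(\omega_k-p)(t-kT)\Big|\le CM^{-1-\alpha}.
\]
The map $\omega\mapsto x^\omega$ is a homeomorphism onto its image $\Lambda_M$, taken with locally uniform convergence. It conjugates the shift to translation by $T$.
\item[(ii)] For any $t_1<\dots<t_m$ there are a nonempty open set $\mathcal U\subset\R^{nm}$ and an integer $N_1$ with the following property. For every $X\in\mathcal U$ and every $\omega^+\in\Sigma_M$, some $\omega\in\Sigma_M$ satisfies
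\[
\big(x^\omega(t_1),\dots,x^\omega(t_m)\big)=X,\qquad \omega_k=\omega^+_k\quad(k\ge N_1).
\]
\item[(iii)] In case (B), $\mathcal U$ can be chosen to contain $(p(t_1),\dots,p(t_m))$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:main}:
\begin{itemize}
\item[(a)] The samples of the UPOs in $\Lambda_M$, whose periods are multiples of $T$, are dense in $\mathcal U$.
\item[(b)] No finite family of samples of the state is injective on $\Lambda_M$. The restrictions of $\Lambda_M$ to any compact interval of positive length form a set of infinite Hausdorff dimension in the uniform norm.
\item[(c)] In case (B), for any $t_1,\dots,t_m$ there is a trajectory with
\[
x(t_l)=x(t_l-T)=p(t_l),\qquad l=1,\dots,m,
\]
whose forward translates accumulate on all of $\Lambda_M$. In particular, its delayed error does not tend to zero.
\end{itemize}
\end{corollary}

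\begin{remark}\label{rem:interval}
An interval of zeros does prove periodicity, by a standard unique continuation argument. Along a trajectory, the delayed error satisfies $e=R_\alpha*\phi$ with $|\phi|\le C|e|$. Suppose, after a shift of time, that $e=0$ on $(0,a)$. For $t$ in this interval,
\[
\int_0^\infty e^{-rt}\varrho(r)\int_0^\infty e^{-rs}\phi(-s)\,ds\,dr=0 .
\]
Analyticity in $t$ and uniqueness of Laplace transforms give $\phi=0$ on $(-\infty,0)$. The singular Gronwall inequality then gives $e\equiv0$.
\end{remark}

\begin{remark}
For $n=2$, Assumption~\ref{as:order} excludes only $\alpha=1/2$ from $(0,1)$. Section~\ref{sec:every} shows that part (ii) can fail at that order.
\end{remark}

For the proof, replace $x_i(t)$ by $T^{(i-1)\alpha}x_i(Tt)$, so that $T=1$. Modify $f$ far from the ranges of $p$ and the homoclinic orbits so that its derivatives up to order two are bounded. For large $M_0$ this does not affect the trajectories in the theorem.

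Let $Z=C[0,1]$. We identify a function $y$ with its sequence of segments $y[i]=y(i+\cdot)$ and write $|y[i]|$ for the uniform norm. Conversely, a sequence defines the function $y(t)=y[\lfloor t\rfloor](t-\lfloor t\rfloor)$. The spaces $\ell^1$ and $\ell^\infty$ consist of sequences in $Z$ or $Z^n$. Put
\[
\N(y)=f(\cdot,p+y)-f(\cdot,p)-D_xf(\cdot,p)y .
\]
Both $\N$ and $\N'$ are Lipschitz, and pointwise
\begin{equation}\label{eq:N}
|\N(y)|\le C|y|^2,\qquad|\N'(y)|\le C|y|,\qquad|\N(y+v)-\N(y)-\N(v)|\le C|y||v| .
\end{equation}

\subsection{Response to the Distant Past}

\begin{lemma}\label{lem:green}
Let $0<\alpha\le1$ and let $p$ be hyperbolic. There are $c>0$ and compact operators $G[k]:Z\to Z^n$ with
\[
\|G[k]\|\le Cg(k)\quad(k\in\Z),\qquad\|G[k]\|\le Ce^{ck}\quad(k\le0),
\]
such that for $h\in\ell^\infty$ the unique bounded solution of $\mathcal L_py=R_\alpha*(h\mathbf e_n)$ is
\[
y=Gh,\qquad (Gh)[i]=\sum_jG[i-j]h[j].
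\]
Here $\mathbf e_n$ is the last coordinate vector.
\end{lemma}

\begin{proof}
Convolution with $R_\alpha$ acts on sequences by convolution with operators $R[k]$, $k\ge0$, whose norms have sum at most $2$. Put $\hat R(\lambda)=\sum_kR[k]e^{-\lambda k}$ for $\re\lambda\ge0$. Let $X_\lambda$ denote multiplication by $e^{\lambda t}$, and let $\Pi v=\int_0^1v$, regarded as a constant function.

The operator $X_{-\lambda}\hat R(\lambda)X_\lambda$ is periodic convolution with Fourier multipliers $1/(1+(\lambda+2\pi\ii k)^\alpha)$. Separating $k=0$, we write it as $J(\lambda,\lambda^\alpha)$, where
\[
J(\lambda,z)=J^\circ(\lambda)+\frac{\Pi}{1+z},\qquad \Pi J^\circ=J^\circ\Pi=0 .
\]
The operator $J^\circ(0)$ has an integrable convolution kernel. The multipliers of $J^\circ(\lambda)-J^\circ(0)$ are $O(|k|^{-1-\alpha})$, locally uniformly in $\lambda$. Hence $J^\circ$ is compact and holomorphic for $|\re\lambda|<1$, $|\im\lambda|<2\pi$.

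Let $B=I+D_x\ff(\cdot,p)$. For imaginary $\lambda$, a vector $v$ in the kernel of $I-\hat R(\lambda)B$ gives the bounded solution $y[k]=e^{\lambda k}v$ of $\mathcal L_py=0$. So this operator is injective, and it is invertible by the Fredholm alternative. Consequently
\[
K(\lambda,z)=(I-J(\lambda,z)B)^{-1}J(\lambda,z)
\]
is holomorphic near $(0,0)$. For small $c$, the function $\hat K=(I-\hat RB)^{-1}\hat R$ is $2\pi\ii$-periodic, bounded and holomorphic on the strip $|\re\lambda|<2c$ cut along $(-\infty,0]+2\pi\ii\Z$. Near zero, $\hat K(\lambda)=X_\lambda K(\lambda,\lambda^\alpha)X_{-\lambda}$.

If $v=K(\lambda,z)\phi$, then $v=J(\lambda,z)(Bv+\phi)$. Applying $\Pi$ and substituting back gives
\begin{equation}\label{eq:res}
(1+z)\Pi v=\Pi(Bv+\phi),\qquad v=K(\lambda,0)(\phi-z\Pi v).
\end{equation}
Take $\phi=h\mathbf e_n$. By the chain structure, the first identity gives $\Pi v=(\Pi v_1)\zeta(z)$, where $\zeta(z)=(1,z,\dots,z^{n-1})^\top$. The second identity then determines $\Pi v_1$. Therefore, near zero,
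\begin{equation}\label{eq:rankone}
\hat G(\lambda)h:=\hat K(\lambda)(h\mathbf e_n)=X_\lambda K(\lambda,0)X_{-\lambda}(h\mathbf e_n)+U(\lambda,\lambda^\alpha)\,W(\lambda)h,
\end{equation}
where
\begin{gather*}
W(\lambda)h=\big(\Pi K(\lambda,0)X_{-\lambda}(h\mathbf e_n)\big)_1,\qquad
d(\lambda,z)=1+z\big(\Pi K(\lambda,0)\zeta(z)\big)_1,\\
U(\lambda,z)=-\frac{z\,X_\lambda K(\lambda,0)\zeta(z)}{d(\lambda,z)} .
\end{gather*}

Define $G[k]=(2\pi\ii)^{-1}\int_{-\pi\ii}^{\pi\ii}e^{\lambda k}\hat G(\lambda)\,d\lambda$. For $k\le0$, moving the contour to $\re\lambda=c$ gives the exponential bound. For $k>0$, move it to $\re\lambda=-c$, around the cut. The Taylor coefficients of $U$ are real, so
\begin{equation}\label{eq:cut}
G[k]=\int_0^ce^{-rk}u(r)W(-r)\,dr+O(e^{-ck}),\qquad u(r)=-\frac1\pi\im U(-r,r^\alpha e^{\pi\ii\alpha}).
\end{equation}
For small $c$ there is an absolutely convergent expansion on $[0,c]$,
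\[
u(r)=\sum_{\gamma\in\mathcal E}u_\gamma r^\gamma,\qquad\mathcal E=\{a\alpha+b:\ a,b\in\Z,\ a\ge1,\ b\ge0\}.
\]
In particular $|u(r)|\le Cr^\alpha$, which gives $\|G[k]\|\le Cg(k)$. Comparing Fourier coefficients in $(I-\hat RB)\hat Gh=\hat R(h\mathbf e_n)$ shows that $G$ solves the equation. Uniqueness follows from hyperbolicity.
\end{proof}

Thus $p+y$ is a trajectory exactly when $y=Gh$ for a bounded solution of
\begin{equation}\label{eq:fixed}
h=\N(Gh).
\end{equation}
Setting $\lambda=0$ in \eqref{eq:rankone} also gives
\begin{equation}\label{eq:area}
\int_\R(Gh)_1\,dt=W(0)\sum_jh[j]\qquad(h\in\ell^1).
\end{equation}

Fix $t_1<\dots<t_m$ and put $\mathcal O(y)=(y(t_1),\dots,y(t_m))$. The next lemma expresses these samples through finitely many moments of $h$.

\begin{lemma}\label{lem:moments}
Let Assumption~\ref{as:order} hold. There are a nonempty finite set $\mathcal A\subset[\alpha,\infty)$, a number $\tau>\max\mathcal A$, and sequences $P_\gamma[i]\in Z^n$ and $\psi_\gamma[j]\in Z^*$, $\gamma\in\mathcal A$, such that
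\begin{gather}
|P_\gamma[i]|\le C\la i^{\gamma-\alpha},\qquad\|\psi_\gamma[j]\|\le C\la j^{-1-\gamma},\qquad\lim_{j\to-\infty}|j|^{1+\gamma}\psi_\gamma[j]=W(0),\label{eq:size}\\
\Big\|G[i-j]-\sum_{\gamma\in\mathcal A} P_\gamma[i]\psi_\gamma[j]\Big\|\le C\la i^{\tau-\alpha}\la j^{-1-\tau}\qquad(|j|\ge2\la i).\label{eq:multi}
\end{gather}
Moreover, write $P\xi=\sum_\gamma\xi_\gamma P_\gamma$ for $\xi\in\R^{\mathcal A}$ and $\Psi h=(\sum_j\psi_\gamma[j]h[j])_\gamma$. Then $\mathcal OP:\R^{\mathcal A}\to\R^{nm}$ is onto, and
\begin{equation}\label{eq:samples}
\mathcal O(Gh)=\mathcal OP\,\Psi h\qquad(h\in\ell^\infty).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Expansion.} For $\gamma\in\mathcal E$ define $P_\gamma$ and $\varphi_\gamma$ by
\[
e^{-ri}u(r)=\sum_{\gamma\in\mathcal E}P_\gamma[i]\frac{r^\gamma}{\Gamma(1+\gamma)},\qquad
\varphi_\gamma[j]=\mathbf 1_{j<0}\int_0^ce^{rj}\frac{r^\gamma}{\Gamma(1+\gamma)}W(-r)\,dr .
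\]
The sequence $P_\gamma$ is a polynomial in $i$ of degree at most $\gamma-\alpha$. So \eqref{eq:size} holds with $\varphi$ in place of $\psi$.

Let $\tau\in\mathcal E$. Write $u=\sum_{\beta<\tau}u_\beta r^\beta+O(r^\tau)$. In the term with exponent $\beta$, keep the Taylor terms of $e^{-ri}$ of degree less than $\tau-\beta$. The total remainder is at most
\[
C\la i^{\tau-\alpha}r^\tau(1+r|i|)e^{r|i|}.
\]
For $j\le-2\la i$ we have $(1+r|i|)e^{r|i|+rj}\le Ce^{-r|j|/4}$. Hence \eqref{eq:cut} gives \eqref{eq:multi}, with $\varphi$ in place of $\psi$ and $\mathcal A=\mathcal E\cap(0,\tau)$. For $j\ge2\la i$ the same bound follows from the exponential decay of $G$.

\emph{Surjectivity.} Suppose that $\ell(y)=\sum_l\mathbf c_l\cdot y(t_l)$, with $\mathbf c_l\in\R^n$, annihilates $P_\gamma$ for every $\gamma\in\mathcal E$. We show that all $\mathbf c_l$ vanish. For a segment $v$, let $\ell_\lambda(v)$ be the value of $\ell$ on the sequence $(e^{\lambda i}v)_i$. This is entire and $2\pi\ii$-periodic in $\lambda$.

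By hypothesis $\ell_{-r}(u(r))=0$. So $\kappa(\lambda)=\ell_\lambda(U(\lambda,\lambda^\alpha))$ has no jump across the cut. Being bounded, it is holomorphic near zero. The expression
\[
z\,\ell_\lambda\big(X_\lambda K(\lambda,0)\zeta(z)\big)+\kappa(\lambda)d(\lambda,z)
\]
is a polynomial in $z$ of degree at most $n$, with holomorphic coefficients, and it vanishes at $z=\lambda^\alpha$. By continuation around zero, it vanishes at $z=\lambda^\alpha e^{2\pi\ii k\alpha}$ for $k=0,\dots,n$. These values are distinct by Assumption~\ref{as:order}, so the polynomial is zero. Its constant term gives $\kappa=0$. The remaining terms give $\ell_\lambda(X_\lambda K(\lambda,0)\mathbf c)=0$ for every constant vector $\mathbf c$.

By \eqref{eq:res}, it follows that
\[
\ell_\lambda\big(\hat K(\lambda)X_\lambda\mathbf c\big)=0
\]
for small $\lambda$ with $\re\lambda>0$, and hence throughout the strip $0<\re\lambda<2c$. Fix a small $\lambda>0$ and use this identity at all points $\lambda+2\pi\ii k$. The functional $\ell_\lambda\hat K(\lambda)X_\lambda$ then annihilates all trigonometric polynomials, and so all continuous periodic functions.

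Apply it to $\phi=(1+\lambda^\alpha)\mathbf c-B\mathbf c$. Since $K(\lambda,\lambda^\alpha)\phi=\mathbf c$, we get $\sum_le^{\lambda t_l}\mathbf c_l\cdot\mathbf c=0$ for all $\mathbf c$ and all small $\lambda>0$. Thus every $\mathbf c_l$ is zero. The vectors $\mathcal O(P_\gamma)$ therefore span $\R^{nm}$, and we choose $\tau$ so that those with $\gamma<\tau$ already span it.

\emph{Exactness.} Let $\mathsf S$ be a right inverse of $\mathcal OP$, and put
\[
\psi[j]=\varphi[j]+\mathsf S\,\mathcal O\big(G[\cdot-j]-P\varphi[j]\big).
\]
This gives \eqref{eq:samples}. Since $\mathcal O$ involves finitely many segments, $\psi[j]-\varphi[j]=O(\la j^{-1-\tau})$. Hence \eqref{eq:size} and \eqref{eq:multi} hold for $\psi$.
\end{proof}

\subsection{The Horseshoe}

In this subsection $0<\alpha\le1$, Assumption~\ref{as:hom} holds, and no constant depends on the sampling times. Put $y^q=q-p$ and $h^q=\N(y^q)$, so that $y^p=0$ and $h^p=0$.

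\begin{lemma}\label{lem:decay}
(a) For $q\in\mathcal H$, $|y^q[i]|\le Cg(i)$.

(b) There is $\varepsilon_1>0$ with the following property. Let $h\in\ell^\infty$ and $y=Gh$. If $h[i]=\N(y)[i]$ and $|y[i]|\le\varepsilon_1$ for all $i\le i_0$, then $|y[i]|\le C\|h\|_\infty e^{-c(i_0-i)/2}$ for all $i\le i_0$.
\end{lemma}

\begin{proof}
(a) The sequence $a_i=|y^q[i]|$ tends to zero and satisfies $a\le Cg*a^2$. So $a\le C_\varepsilon g+\varepsilon g*a$ for every $\varepsilon>0$. Take $\varepsilon$ small and iterate, using $g*g\le Cg$.

(b) For $i\le i_0$,
\[
|y[i]|\le C\|h\|_\infty e^{-c(i_0-i)}+C\varepsilon_1\sum_{j\le i_0}\|G[i-j]\|\,|y[j]| .
\]
Both $\sum_k\|G[k]\|$ and $\sum_k\|G[k]\|e^{-ck/2}$ are finite. Iteration gives the claim for small $\varepsilon_1$.
\end{proof}

For an itinerary $\omega$, let $h^\omega=\sum_kh^{\omega_k}(\cdot-k)$ and $y^\omega=Gh^\omega=\sum_ky^{\omega_k}(\cdot-k)$.

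\begin{lemma}\label{lem:shadow}
There are $\delta>0$, $C_0$ and $M_0$ such that the following holds for $M\ge M_0$ and $\omega\in\Sigma_M$.
\begin{itemize}
\item[(a)] If $\|y-y^\omega\|_\infty\le\delta$, then $I-\N'(y)G$ has an inverse of norm at most $C_0$ on both $\ell^1$ and $\ell^\infty$.
\item[(b)] Equation \eqref{eq:fixed} has exactly one solution with $\|h-h^\omega\|_\infty\le\delta$. It satisfies
\[
\|h-h^\omega\|_\infty+\|Gh-y^\omega\|_\infty\le CM^{-1-\alpha}\le\delta/2 .
\]
\item[(c)] The trajectories $x^\omega=p+Gh$ satisfy Theorem~\ref{thm:main}(i).
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $A^q_L$ be the matrix $\N'(y^q)G$ with only the entries $|i|\le L$, $|j|\le2L$ retained. For $M>4L$, let $A_L^\omega$ be the block diagonal operator with a translate of $A_L^{\omega_k}$ at each excursion $k$. By Lemma~\ref{lem:decay}(a), the $(i,j)$ entry of $\N'(y)G-A_L^\omega$ has norm at most
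\[
C\big(\|y-y^\omega\|_\infty+L^{-\alpha}+\mathbf 1_{|i-j|>L}\big)g(i-j).
\]
On both spaces, this difference therefore has norm at most $C(\|y-y^\omega\|_\infty+L^{-\alpha})$.

For a single excursion, the estimate shows that $A_L^q\to\N'(y^q)G$, so the limit is compact. If $h=\N'(y^q)Gh$ is bounded, then $\mathcal L_qGh=0$, whence $Gh=0$ and $h=0$. Thus $I-\N'(y^q)G$ is invertible on both spaces. For large $L$, the operators $I-A^q_L$ have uniformly bounded inverses, and so do the block diagonal operators $I-A_L^\omega$. A large $L$ and a small $\delta$ give (a).

(b) At any index, all excursions except the nearest contribute $O(M^{-1-\alpha})$ to $h^\omega$ and $y^\omega$. Hence $\|h^\omega-\N(y^\omega)\|_\infty\le CM^{-1-\alpha}$. Apply Lemma~\ref{lem:newton} in $\ell^\infty$, then decrease $\delta$ and increase $M_0$ as needed.

(c) A bounded solution $v$ of the variational equation satisfies $v=G\N'(x^\omega-p)v$. Applying (a) to $\N'(x^\omega-p)v$ gives $v=0$. Uniqueness gives equivariance.

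The trajectories $x^\omega$ are uniformly bounded and equicontinuous. If itineraries converge to $\omega$, every limit of their trajectories gives a solution of \eqref{eq:fixed} within $\delta$ of $h^\omega$. The limit is therefore $x^\omega$, which proves continuity.

For injectivity, consider $0$ and all integer translates of the functions $y^q$, $q\in\mathcal H$. These functions are distinct, because each $y^q$ is nonzero and decays, and the areas differ. Distant translates tend to $0$ locally. So on some fixed window, each $y^q$ has positive distance from the set of all the others. On this window shifted by $k$, the function $x^\omega-p$ is within $O(M^{-1-\alpha})$ of the translate belonging to the nearest excursion, or of $0$ if there is none. For large $M_0$ it therefore determines $\omega_k$. Since $\Sigma_M$ is compact, the coding is a homeomorphism.
\end{proof}

\subsection{A Relaxed Problem}

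By \eqref{eq:samples}, it suffices to solve \eqref{eq:fixed} together with $\Psi h=\xi$ for an open set of $\xi$. We first allow a defect in this constraint. From now on, constants may depend on the sampling times, but not on $N$, $\xi$ or the itinerary.

Let $\sigma=\max\mathcal A$. For an integer $N\ge1$, let $\chi_N$ be the indicator of $\la i\le N$, and put
\[
\Omega_N(i)=\max\{1,(N/\la i)^{1+\sigma}\},\qquad
\|h\|_{(N)}=\sum_i\Omega_N(i)|h[i]|,\qquad S_N=\operatorname{diag}(N^{1+\gamma})_{\gamma\in\mathcal A}.
\]
We use the maximum norm on $\R^{\mathcal A}$. By \eqref{eq:size},
\begin{equation}\label{eq:scale}
|S_N\Psi h|\le C\|h\|_{(N)},\qquad\|\chi_NPS_N^{-1}b\|_1\le CN^{-\alpha}|b| .
\end{equation}
For $h\in\ell^\infty$, define the \emph{defect} $b$, the \emph{response} $y$ and the residual at level $N$ by
\[
b=S_N(\xi-\Psi h),\qquad y=Gh+\chi_NPS_N^{-1}b,\qquad F_{N,\xi}(h)=h-\N(y).
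\]
The linear part of $h\mapsto y$ is $G^N=G-\chi_NP\Psi$. The subtracted term cancels the influence of distant excursions near time zero to high order. This makes the following estimate uniform in $N$.

\begin{lemma}\label{lem:correct}
There are $L_1$ and $\varepsilon_2>0$ with the following property. Let $h^0\in\ell^\infty$ have response $y^0$ at level $N$. Suppose that, for some $\omega\in\Sigma_{M_0}$,
\[
\|y^0-y^\omega\|_\infty\le\delta,\qquad\max_{|i|\le L_1}|y^0[i]|\le\varepsilon_2,\qquad\|F_{N,\xi}(h^0)\|_{(N)}\le\varepsilon_2 .
\]
Then $F_{N,\xi}$ has a zero $h$ with $\|h-h^0\|_{(N)}\le C\|F_{N,\xi}(h^0)\|_{(N)}$.
\end{lemma}

\begin{proof}
Put $w=\Omega_N(i)/\Omega_N(j)$ and $s=\la j/\la i$. The number $w$ lies between $1$ and $s^{1+\sigma}$, and $w\le s^{1+\sigma}$ whenever $\la i\le N$. We claim that
\begin{equation}\label{eq:conj}
\|wG^N[i,j]-G[i-j]\|\le Cg(i)+C\la i^{-1}\la{i-j}^{-\alpha}.
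\end{equation}

Suppose first that $|j|\ge2\la i$. If $\la i>N$, the left side is zero. Otherwise \eqref{eq:multi} gives $w\|G^N[i,j]\|\le Cg(i)s^{\sigma-\tau}\le Cg(i)$, and also $\|G[i-j]\|\le Cg(i)$.

Suppose next that $|j|<2\la i$, so that $s\le3$. By \eqref{eq:size},
\[
w\chi_N(i)\|P_\gamma[i]\psi_\gamma[j]\|\le Cg(i)s^{\sigma-\gamma}\le Cg(i).
\]
Moreover $|w-1|\le C|s-1|\le C|i-j|/\la i$, which bounds $(w-1)G[i-j]$ by the last term of \eqref{eq:conj}. This proves the claim.

Apply H\"older's inequality with exponent $2/\alpha$ on the factor $\la{i-j}^{-\alpha}$. The sum of \eqref{eq:conj} over $|i|\ge L$ is then at most $C\la L^{-\alpha/2}$, uniformly in $j$ and $N$. Taking $L=0$ shows that $G^N$ is uniformly bounded for $\|\cdot\|_{(N)}$. Splitting the rows at $L_1$ and using \eqref{eq:N} gives
\[
\big\|\Omega_N\N'(y^0)G^N\Omega_N^{-1}-\N'(y^0)G\big\|_{\ell^1\to\ell^1}\le C(\varepsilon_2+L_1^{-\alpha/2}).
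\]
By Lemma~\ref{lem:shadow}(a), for large $L_1$ and small $\varepsilon_2$ the operator $I-\N'(y^0)G^N$ has an inverse of norm at most $2C_0$ for $\|\cdot\|_{(N)}$.

The map $v\mapsto F_{N,\xi}(h^0+v)$ has derivative $I-\N'(y^0+G^Nv)G^N$. This is uniformly Lipschitz, because $\|\cdot\|_\infty\le\|\cdot\|_{(N)}$. After decreasing $\varepsilon_2$, Lemma~\ref{lem:newton} applies.
\end{proof}

\subsection{Removing the Defect}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) is Lemma~\ref{lem:shadow}. Fix $M\ge M_0$ and the sampling times, and put $\eta=\min\{\tau-\sigma,\alpha/2\}$. We solve the relaxed problem at the levels $N=N_0,2N_0,4N_0,\dots$ with bounded defects. The integer $N_0\ge\max\{M^2,L_1\}$ is taken large, and the constants $C$ do not depend on it.

\emph{Step 1: rounding.} Choose distinct $s_l\in(5,6)$, $1\le l\le|\mathcal A|$. The matrix $\Theta=(s_l^{-1-\gamma})_{\gamma,l}$ is invertible, because a nontrivial combination of $|\mathcal A|$ distinct powers has fewer than $|\mathcal A|$ positive zeros. Put
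\[
\bar\mu=\max_{q\in\mathcal H}|\mu(q)|,\qquad\rho=1+\bar\mu\|S_2\Theta\| .
\]
In case (B), let $b^*=0$. In case (A), define $b^*$ by
\[
\Theta^{-1}(I-S_2^{-1})b^*=\rho\,\|\Theta^{-1}\|\operatorname{sgn}(\mu(q))\,(1,\dots,1)^\top .
\]

Let $|b-b^*|\le\rho$. The entries of $\Theta^{-1}(b-S_2^{-1}b^*)$ are bounded, and in case (A) each is zero or has the sign of $\mu(q)$. In either case the $l$th entry is within $\bar\mu$ of a number $a_l=n_l\mu(q_l)$, where $q_l\in\mathcal H$ and $n_l$ is an integer with $0\le n_l\le C$. Therefore
\begin{equation}\label{eq:round}
|S_2(b-\Theta a)-b^*|\le\rho-1 .
\end{equation}

\emph{Step 2: the first level.} Let $\phi=\chi_{N_0}PS_{N_0}^{-1}b^*$. By \eqref{eq:scale} and Lemma~\ref{lem:newton}, the equation $h^*=\N(Gh^*+\phi)$ has a solution with $\|h^*\|_1\le CN_0^{-\alpha}$. Put
\[
y^*=Gh^*+\phi\in\ell^1,\qquad\xi^*=\Psi h^*+S_{N_0}^{-1}b^*.
\]
Then $h^*$ is a zero of $F_{N_0,\xi^*}$ with defect $b^*$. In case (B), $h^*=0$ and $\xi^*=0$.

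Let $N_1\ge2N_0$, and delete from $\omega^+$ all excursions before $N_1$. Put $y^+=x^{\omega^+}-p$ and $h^+=\N(y^+)$. By continuity and equivariance of the coding, $\sup_{i\le N_1/2}|y^+[i]|\to0$ as $N_1\to\infty$, uniformly in $\omega^+$. Hence also $\Psi h^+\to0$. We require this supremum to be at most $N_0^{-\eta}$.

The response of $h^*+h^+$ is $y^*+y^++\chi_{N_0}P(\xi-\xi^*-\Psi h^+)$. By \eqref{eq:N},
\[
\|F_{N_0,\xi}(h^*+h^+)\|_{(N_0)}\le C(N_0)\Big(\sum_i|y^*[i]||y^+[i]|+|\xi-\xi^*-\Psi h^+|\Big).
\]
The right side is arbitrarily small if $N_1$ is large and $\xi$ lies in a small open ball $\mathcal V$ about $\xi^*$. Both choices are independent of $\omega^+$. Lemma~\ref{lem:correct} and \eqref{eq:scale} now give a zero $h=h^++v$ of $F_{N_0,\xi}$ with $\|v\|_1\le CN_0^{-\eta}$ and $|b-b^*|\le\rho$.

\emph{Step 3: doubling the level.} Fix $\xi\in\mathcal V$. Suppose that $F_{N,\xi}$ has a zero of the form
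\begin{equation}\label{eq:stage}
h=h^++h^{\omega^-}+v,\qquad\|v\|_1\le N_0^{-\eta/2},\qquad|b-b^*|\le\rho,
\end{equation}
where the excursions of $\omega^-$ lie in $[-3N,-5N_0]$ and are at least $M$ apart. Step 2 provides this for $N=N_0$, with no such excursions. The response satisfies
\begin{equation}\label{eq:response}
\|y-y^+-y^{\omega^-}\|_\infty\le CN_0^{-\eta/2}.
\end{equation}
For large $N_0$ it is smaller than $\varepsilon_1$ on $i\le-4N$, where it equals $Gh$. Lemma~\ref{lem:decay}(b) gives
\begin{equation}\label{eq:far}
|y[i]|\le Ce^{-cN/4}\qquad(i\le-9N/2).
\end{equation}

Choose $n_l$ and $q_l$ as in Step 1. For each $l$, add excursions of type $q_l$ at the positions
\[
-\lfloor s_lN\rfloor-j\lceil\sqrt N\rceil,\qquad1\le j\le n_l .
\]
For large $N_0$ all these positions lie in $[-6N,-5N]$ and are at least $\sqrt N$ apart. Their number is bounded. Let $\omega'$ be the itinerary formed by them, and let $\tilde h$ be $h^{\omega'}$ restricted to the indices $j\le-4N$. Since $|h^q[j]|\le Cg(j)^2$,
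\[
\|\tilde h\|_1\le C,\qquad\|\tilde h-h^{\omega'}\|_1\le CN^{-1}.
\]
By \eqref{eq:size}, \eqref{eq:area} and dominated convergence, $S_N\Psi\tilde h=\Theta a+o(1)$ as $N\to\infty$. This is uniform over the finitely many choices of $n_l$ and $q_l$. Thus $h^0=h+\tilde h$ has, at level $2N$, the defect
\begin{equation}\label{eq:newdefect}
b^0=S_2(b-\Theta a)+o(1).
\end{equation}
Its response at that level is
\[
y^0=y+G^N\tilde h+(\chi_{2N}-\chi_N)PS_{2N}^{-1}b^0 .
\]

We estimate the residual $F_{2N,\xi}(h^0)=\N(y)+\tilde h-\N(y^0)$ in two regions. On $\la i\le N$ we have $\tilde h=0$, and \eqref{eq:multi} gives $|(y^0-y)[i]|\le C\la i^{\tau-\alpha}N^{-1-\tau}$. This region contributes at most
\[
C\sum_{\la i\le N}(\la i/N)^{\tau-\sigma}g(i)\le CN^{-\eta}
\]
to the weighted norm.

On $\la i>N$ the weight $\Omega_{2N}$ is bounded. There, by \eqref{eq:scale}, $y^0$ differs from $y+y^{\omega'}$ by $O(N^{-\alpha})$ in $\ell^1$. Repeated use of \eqref{eq:N} bounds the contribution of this region by
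\[
CN^{-\alpha}+C\sum_k\sum_i|y[i]|\,g(i-k)+C\sum_{k\ne k'}(g*g)(k-k'),
\]
where $k$ and $k'$ run over the new positions. The middle term is $O(N^{-\alpha})$, by \eqref{eq:far} for $i\le-9N/2$ and by the tail of $g$ for the other indices. The last term is $O(N^{-(1+\alpha)/2})$. Altogether,
\[
\|F_{2N,\xi}(h^0)\|_{(2N)}\le CN^{-\eta}.
\]

As in \eqref{eq:response}, $y^0$ is within $CN_0^{-\eta/2}$ of $y^++y^{\omega^-}+y^{\omega'}$. This sum is $O(N_0^{-\eta})$ on $|i|\le L_1$, and $\|y^+-y^{\omega^+}\|_\infty\le\delta/2$. So Lemma~\ref{lem:correct} applies for large $N_0$. It gives a zero of $F_{2N,\xi}$ within $CN^{-\eta}$ of $h^0$ in the norm $\|\cdot\|_{(2N)}$.

By \eqref{eq:scale}, \eqref{eq:round} and \eqref{eq:newdefect}, the defect of this zero is within $\rho$ of $b^*$. Add the excursions of $\omega'$ to $\omega^-$. The remainder $v$ changes by at most $CN^{-\eta}$ in $\ell^1$. Its initial value and all its changes so far sum to at most $CN_0^{-\eta}\le N_0^{-\eta/2}$. Hence \eqref{eq:stage} holds at level $2N$.

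\emph{Step 4: the limit.} Let $\omega\in\Sigma_M$ consist of $\omega^+$ and all the added excursions. The remainders $v$ converge in $\ell^1$, so the zeros converge boundedly, segment by segment, to some $h\in\ell^\infty$. The defects stay bounded. Hence $S_N^{-1}b\to0$, and $\chi_NPS_N^{-1}b\to0$ by \eqref{eq:scale}. Dominated convergence gives
\[
h=\N(Gh),\qquad\Psi h=\xi,\qquad\|h-h^\omega\|_\infty\le\delta/2+N_0^{-\eta/2}\le\delta .
\]
By uniqueness, $p+Gh=x^\omega$. By \eqref{eq:samples}, $\mathcal O(x^\omega)=\mathcal O(p)+\mathcal OP\xi$. Since $\mathcal OP$ is onto, the set $\mathcal U=\mathcal O(p)+\mathcal OP(\mathcal V)$ is open, which proves (ii). In case (B), $0\in\mathcal V$, which proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
(a) Periodic itineraries are dense, and the coding is continuous. Their orbits are unstable: changing only the future of such an itinerary gives a different trajectory that approaches the orbit as $t\to-\infty$.

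(b) Different futures give different trajectories with the same samples. Sampling at $m$ points of an interval is a Lipschitz map whose image has interior in $\R^{nm}$. So the dimension is at least $nm$ for every $m$.

(c) Apply parts (ii) and (iii) of the theorem to all the times $t_l$ and $t_l-T$. Choose $\omega^+$ so that its forward shifts accumulate on all of $\Sigma_M$. The limits then include a homoclinic orbit, whose delayed error is not identically zero.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{FO Duffing System}

We first show that the assumptions are inherited from order one, and that the horseshoe is then visited by a solution of the Caputo initial value problem.

\begin{theorem}\label{thm:near}
Suppose that \eqref{eq:chain} satisfies Assumption~\ref{as:hom} for $\alpha=1$. There is $\alpha_0<1$ such that, for every $\alpha\in(\alpha_0,1)$, Assumptions~\ref{as:order} and~\ref{as:hom} hold, in the same case (A) or (B). Moreover, \eqref{eq:caputo} has a bounded solution whose translates $x(\cdot+kT)$ accumulate, as $k\to\infty$, on all of $\Lambda_M$ for some $M\ge M_0$. In particular, the sequence $x(kT)$ is dense in a nonempty open subset of $\R^n$.
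\end{theorem}

\begin{proof}
We keep the normalizations of Section~\ref{sec:main}. Assumption~\ref{as:order} holds for $1-1/n<\alpha<1$. The densities $R_\alpha$ converge pointwise to $R_1$, so $\epsilon_\alpha=\|R_\alpha-R_1\|_{L^1}\to0$ as $\alpha\to1$ by Scheff\'e's lemma.

Mark the trajectories of order one by bars. Lemma~\ref{lem:shadow} gives $\bar x^\omega$ for $\omega\in\Sigma_{\bar M}$, with some $\bar M$. These include $\bar p$ and each $\bar q$. By Floquet theory, $\mathcal L_{\bar p}$ is invertible on $\ell^1$ and $\ell^\infty$. With $A=\N'(\bar x^\omega-\bar p)$,
\[
\mathcal L_{\bar x^\omega}=\mathcal L_{\bar p}(I-GA),\qquad(I-GA)^{-1}=I+G(I-AG)^{-1}A .
\]
So the operators $\mathcal L_{\bar x^\omega}$ have uniformly bounded inverses on both spaces.

Apply Lemma~\ref{lem:newton} in $\ell^\infty$ to $\Phi_\alpha(x)=x-R_\alpha*(x+\ff(\cdot,x))$. There is $\delta_1>0$ such that, for all $\alpha$ near one, each $\bar x^\omega$ has exactly one trajectory of order $\alpha$ within distance $\delta_1$. This trajectory is within $C\epsilon_\alpha$ of $\bar x^\omega$, and hence is hyperbolic. By uniqueness, the trajectory $p$ obtained from $\bar p$ is periodic.

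Next apply Lemma~\ref{lem:newton} in $\ell^1$ to $y\mapsto\Phi_\alpha(p+y)-\Phi_\alpha(p)$. At $y=\bar q-\bar p$, its value is $O(\epsilon_\alpha)$ and its derivative is $\mathcal L_{\bar q}+O(\epsilon_\alpha)$. We obtain a transverse homoclinic orbit $q$ with
\begin{equation}\label{eq:close}
\|(q-p)-(\bar q-\bar p)\|_1\le C\epsilon_\alpha .
\end{equation}
The areas therefore keep their signs, and Assumption~\ref{as:hom} holds.

Choose $\omega^*\in\Sigma_{\bar M}$ whose forward shifts accumulate on all of $\Sigma_{\bar M}$. The difference of the two sides of \eqref{eq:caputo} defines a map from bounded continuous functions on $[0,\infty)$ to those that vanish at $0$. For $\alpha=1$, the restriction of $\bar x^{\omega^*}$ is a zero of this map.

The derivative there has a bounded right inverse: extend the given function by zero, apply $\mathcal L_{\bar x^{\omega^*}}^{-1}$, and restrict the result $z$ to $[0,\infty)$. Indeed, since $R_1(t)=e^{-t}$, the negative half-line contributes exactly $e^{-t}z(0)$ to the convolution. Changing the order perturbs the map and its derivative by $O(\epsilon_\alpha)$. Lemma~\ref{lem:newton} thus gives a Caputo solution $x$ with
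\[
\sup_{t\ge0}|x(t)-\bar x^{\omega^*}(t)|\le C\epsilon_\alpha .
\]

Fix $\alpha$ close to one. For each $\omega\in\Sigma_{\bar M}$, some sequence of forward translates of $x$ converges to a trajectory within $\delta_1$ of $\bar x^\omega$. If $M$ is large and $\omega\in\Sigma_M$, then \eqref{eq:close} and Lemma~\ref{lem:shadow}(b), used at both orders, give $\|x^\omega-\bar x^\omega\|_\infty\le\delta_1$. By uniqueness the limit is $x^\omega$. The last assertion follows from Theorem~\ref{thm:main}(ii) with $m=1$ and $t_1=0$.
\end{proof}

Consider the Duffing system of \cite{source}, with damping and forcing scaled by $\varepsilon$:
\begin{equation}\label{eq:duffing}
\begin{cases}
D_t^\alpha x_1=x_2,\\
D_t^\alpha x_2=x_1-x_1^3-0.15\,\varepsilon x_2+0.3\,\varepsilon\cos t .
\end{cases}
\end{equation}

\begin{corollary}\label{cor:duffing}
For every sufficiently small $\varepsilon>0$ there is $\alpha_0<1$ such that, for $\alpha_0<\alpha<1$, system \eqref{eq:duffing} satisfies all conclusions of Theorems~\ref{thm:main} and~\ref{thm:near} and of Corollary~\ref{cor:main}, in case (B), with $T=2\pi$.
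\end{corollary}

\begin{proof}
For $\alpha=1$ and $\varepsilon=0$, the saddle has the homoclinic loops $x_1=\pm\sqrt2\operatorname{sech}t$. Their Melnikov functions are
\[
-0.2\pm0.3\sqrt2\,\pi\operatorname{sech}(\pi/2)\sin t_0 .
\]
The amplitude exceeds $0.5$, so both have simple zeros. By Melnikov's theorem, a simple zero yields, for small $\varepsilon$, a transverse homoclinic orbit to the perturbed saddle orbit \cite[Section 4.5]{gh}.

As $\varepsilon\to0$, the displacements $q^\pm-p$ converge uniformly to translates of the loops. They decay exponentially, uniformly in $\varepsilon$, by the local stable and unstable manifold theorem. Their areas therefore tend to $\pm\sqrt2\,\pi$. Apply Theorem~\ref{thm:near}.
\end{proof}

At $\alpha=1$ the period map of \eqref{eq:duffing} contracts area, so every compact invariant set has area zero. Corollary~\ref{cor:duffing} shows that a stroboscopic limit set with interior appears as soon as the order drops below one.

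\subsection{A System of Arbitrary Order}\label{sec:every}

Case (B) occurs for every $n\ge2$ and every $\alpha\in(0,1)$. Define $a\in\R^n$ by
\[
z^n-\sum_{i=1}^na_iz^{i-1}=(z-1)(z+1)^{n-1}.
\]
This polynomial has no zero of the form $z=s^\alpha$ with $s$ imaginary. By Wiener's lemma, the linear chain with $f=a\cdot x$ is hyperbolic and has an integrable Green kernel. Its transform is $\zeta(s^\alpha)/((s^\alpha-1)(s^\alpha+1)^{n-1})$.

Let $h$ be smooth, positive on $(0,1)$ and zero elsewhere. Let $y$ be the bounded response to the forcing $h\mathbf e_n$. Then $y(t)\to0$ as $|t|\to\infty$, and $\int y_1=-\int h\ne0$.

Two linear combinations of the components of the kernel have the transforms $1/(s^\alpha+1)$ and $1/(s^\alpha-1)$. The first is $R_\alpha$, and $R_\alpha*h>0$ on $(0,1]$. The second equals $-e^t/\alpha$ for $t<0$, by the residue at $s=1$, so its convolution with $h$ is negative at $0$. Hence $3r:=\min_{[0,1]}|y|$ is positive.

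Choose a smooth even function $\beta$ with $\beta(x)=0$ for $|x|\le r$ and $\beta(x)=1$ for $|x|\ge2r$. Choose $T$ so large that $|y(t)|<r$ for $|t|\ge T/2-1$, and put
\[
f(t,x)=a\cdot x+\beta(x)\sum_{k\in\Z}(-1)^kh(t-kT/2).
\]
Then $p=0$, $y$ and $-y(\cdot-T/2)$ are trajectories. Along each of them, the variational equation is that of the linear chain. The last two are therefore transverse homoclinic orbits of opposite areas, and Theorem~\ref{thm:main} applies whenever Assumption~\ref{as:order} holds.

For $n=2$ and $\alpha=1/2$, the first component of the kernel has transform $1/(s-1)$. Every trajectory then satisfies $\dot x_1=x_1$ on $(1,T/2)$. Two samples in this interval obey a fixed linear relation. So Assumption~\ref{as:order} cannot be omitted from Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec:con}

For a forced FO chain of nonresonant order, a transverse homoclinic orbit of nonzero area produces a horseshoe whose samples fill an open set, however many finitely are taken. With two such orbits of opposite areas, no finite set of zeros of the delayed error certifies periodicity, although any interval of zeros does. For orders close to one, these conclusions follow from the same homoclinic assumptions at order one, and a single Caputo solution accumulates on the open set.

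The proof gives no useful lower bound on the size of this set, which may be very small. It also does not cover the particular values $\varepsilon=1$ and $\alpha=0.96$ or $0.98$ used in \cite{source}. Natural next steps are to verify the homoclinic assumptions at those values, to estimate the size of the open set, and to remove the condition on the area.

\end{document}
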